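# Inference versus Computation in Active Search with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

In active search, a policy spends a budget of $T$ label queries looking for rare targets, guided by calls to a probabilistic model. A concave reward $f$ for each class encourages diverse discoveries. The known hardness proofs for this problem cover only polynomial effort, and only policies that never condition the model on more than $T$ labels. We remove both restrictions and determine how the best approximation ratio depends on effort. With $Q$ unrestricted inference calls, from polynomially many up to $\exp(T^{1-\varepsilon})$, the ratio is $\Theta\big(U(T)/f(\ln Q/\ln T)\big)$, where $U(T)$ is the largest attainable utility. For the logarithmic utility with $C-1$ target classes and $Q=\exp(T^\delta)$, it converges to exactly $(C-1)/\delta$. We then show that running time obeys a different law. Under the randomized exponential time hypothesis, time $\exp(T^{1-\varepsilon})$ improves on the worst-case ratio of the greedy policy by at most a constant factor, even for explicit hidden Markov priors.

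## 1 Introduction

Discovery tasks such as drug screening require finding a few valuable items in a large pool when every label is costly. *Active search* (AS) treats this as a Bayesian decision problem (Garnett et al., 2012). Nguyen and Garnett (2023) introduced a multiclass version in which repeated discoveries within a class have diminishing returns, so that diverse data sets are preferred.

The optimal policy takes exponential effort to compute. Jiang et al. (2017) showed that polynomially many calls to the model cannot approximate it within a constant factor, and Nguyen and Garnett extended this to concave utilities. Three questions remain.

First, what do diminishing returns buy? The valuable points in Nguyen and Garnett's hard instance all belong to different classes, so their reward never diminishes. The instance says nothing about the logarithmic utility with a fixed number of classes, which is the setting of their main experiments.

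Second, does hardness survive a general model? Both proofs allow the model to be conditioned on at most $T$ labels. Without this restriction, a linear number of calls defeats the construction (Observation 2.2).

Third, is the obstacle a lack of information about the prior, or the difficulty of planning with that information?

We answer all three. For every concave reward, we determine the best ratio attainable with a given number of unrestricted inference calls. The upper bound comes from a policy that looks ahead a fixed number of *discoveries* rather than queries. For the logarithmic utility and a fixed number of classes, it reaches a constant ratio with $\exp(T^\delta)$ calls for any $\delta>0$. The matching lower bound uses a small perturbation of the prior that makes exact inference no more useful than table look-ups. Finally, we prove that, under a standard complexity assumption, the same amount of *time* gives no such improvement.

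## 2 Problem Definition

A pool $\mathcal X$ has $n$ points with labels in $[C]$, $C\ge2$, drawn from an arbitrary joint prior $\mu$. Class 1 is negative, and members of the other classes are *targets*. A policy adaptively queries $T\le n$ distinct points. A data set $\mathcal D$ with $m_c$ targets of class $c$ has utility
$$u(\mathcal D)=\sum_{c>1}f(m_c).$$
Here $f$ is nondecreasing and concave, with $f(0)=0$ and $f(1)=1$, and is interpolated linearly between integers.

Let $U(k)$ be the largest utility of $k$ targets, attained by spreading them evenly over the classes. By concavity, any $k$ targets have utility between $f(k)$ and $U(k)\le k$. We write $h=\lfloor T/2\rfloor$. Since $U$ is concave, $U(h)\ge U(T)/3$ for $T\ge2$.

### 2.1 The Bayesian Optimal Policy

Let $\mathrm{OPT}$ be the expected utility of the best policy for $\mu$. A policy has *ratio* $\rho$ if its expected utility is at least $\mathrm{OPT}/\rho$ for every prior.

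An *inference call* takes a point $x$ and a real or fictitious data set $\mathcal D$ **of any size**. It returns the exact probabilities $p_c(x\mid\mathcal D)$ for all $c$, or reports that $\mathcal D$ has probability zero. Let $\rho(Q)$ be the infimum of the ratios of randomized policies that access $\mu$ through at most $Q$ calls, with no limit on other computation.

Backward induction achieves ratio 1 with $O((nC)^T)$ calls. At the other extreme is the *one-step* policy, which maximizes the expected marginal gain.

**Observation 2.1.** *The one-step policy has ratio $\frac{e}{e-1}U(T)$.*

A deterministic policy follows a fixed sequence of points until its first discovery. Its chance of any discovery is therefore at most $P^*=\max_{|S|=T}\Pr(S\text{ contains a target})$, and $\mathrm{OPT}\le U(T)P^*$. Until its first discovery, one-step greedily maximizes this coverage function, so it finds a target with probability at least $(1-1/e)P^*$ (Nemhauser et al., 1978). Jiang et al. (2018) noted this greedy property in the batch setting.

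### 2.2 Hardness of Approximation

We first explain why a new lower bound is needed.

**Observation 2.2.** *With unrestricted calls, $O(n)$ calls achieve ratio 2 on the hard instances of Nguyen and Garnett (2023).*

In those instances, a secret set $S$ of $T/2$ "isolated" points identifies one positive clump through XORs of ORs. Prior marginals distinguish isolated points from clump points. Condition on all isolated points being negative, and find a clump point $x_0$ that is then certainly a target. Changing the label of one isolated point $x$ makes $x_0$ negative exactly when $x\in S$, which reveals $S$. Querying $S$ and then the indicated clump yields utility at least $T/2$.

Our main theorem characterizes the unrestricted problem.

**Theorem 2.3 (inference).** *For every $\varepsilon\in(0,1)$ there is a constant $a$ with the following property. Suppose that*
$$T\ge a,\qquad 2\le C\le T,\qquad n\ge T^{2+\varepsilon},\qquad n^{12}\le Q\le\exp(T^{1-\varepsilon}),$$
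*and put $d=\ln Q/\ln T$. Then, for every $f$,*
$$(1-aT^{-\varepsilon})\,\frac{U(h)}{f(ad)}\;\le\;\rho(Q)\;\le\;\frac n{n-1}\cdot\frac{U(T)}{f(d/5)}.$$
*In particular, $\rho(Q)=\Theta_\varepsilon\big(U(T)/f(d)\big)$. The lower bound still holds if a call may also return the exact prior expectation of any member of a fixed family of at most $e^Q$ real functions of the labels.*

The last statement covers, for example, exact evaluation of the expected utility of a batch, or of any rollout policy written as a self-contained program of fewer than $Q$ bits.

Section 3 proves the upper bound, and Appendix A proves the lower bound. As in Jiang et al. (2017), a secret set of points locates a treasure. We hide it in a different way. The labelings form an error-correcting code, which prevents the local changes used in Observation 2.2. We then add a random *mask* of negligible total mass to the prior. The mask allows exact inference to be simulated from a limited number of look-ups in a table, and those look-ups are indistinguishable from random.

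To study running time, we give the policy the prior explicitly. A *hidden Markov prior* generates the labels, in a fixed order, from a hidden chain with position-dependent rational transition and emission tables. These tables are the input, so exact inference on any data set takes polynomial time. The randomized exponential time hypothesis (rETH) states that 3SAT formulas of size $N$ cannot be decided in randomized time $2^{o(N)}$ (see Impagliazzo et al., 2001).

**Theorem 2.4 (time).** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for every $f$ and $C$. Unless rETH fails, no policy with running time $\exp(T^{1-\varepsilon})\cdot\mathrm{poly}(\text{input size})$ has ratio $c_\varepsilon U(T)$ on hidden Markov priors for all large $T$. For polynomial-time policies, it suffices to assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

By Observation 2.1, this is tight up to the constant. The proof, in Appendix B, chains set cover instances so that solving each one reveals the location of the next. Later levels contain more targets, but the chance of reaching them falls much faster than their value grows.

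## 3 Inference-Efficient Nonmyopic Approximation

Most outcomes in AS are negative, and all negative outcomes are alike. A plan for the first few discoveries is therefore a small object, even if it spans the entire budget.

### 3.1 Planning over Discoveries

For an integer $1\le\ell\le T$, an *$\ell$-plan* is a deterministic policy that stops after $T$ queries or $\ell$ discoveries, whichever comes first. It assigns a point to each label sequence that has length less than $T$ and fewer than $\ell$ targets. The number of such sequences is
$$\sum_{j<\ell}\sum_{t<T}\binom tj(C-1)^j=\sum_{j<\ell}\binom T{j+1}(C-1)^j\le H\triangleq(eTC/\ell)^\ell .$$
Hence there are at most $n^H$ plans.

Let $\mathrm{OPT}_\ell$ be the value of the best $\ell$-plan, and consider truncating the optimal policy at its $\ell$th discovery. A run with fewer than $\ell$ discoveries loses nothing. Any other run retains at least $f(\ell)$ out of at most $U(T)$. Thus
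$$\mathrm{OPT}_\ell\ge\frac{f(\ell)}{U(T)}\,\mathrm{OPT}.\tag{1}$$

### 3.2 Completing the Algorithm

Let $\mu^+$ be the prior conditioned on the pool containing a target. If this event has probability zero, every policy is optimal. Otherwise, we proceed as follows.

1. Order the pool and make at most $n$ calls along the all-negative labeling. This gives the joint law of the position and class of the first target.
2. Draw $m=\lceil n^4H\ln n/2\rceil$ independent labelings from $\mu^+$. For each, draw the first target and then the later labels one at a time.
3. Run the $\ell$-plan with the highest average utility on these labelings. Spend any remaining budget arbitrarily.

**Theorem 3.1.** *For $n\ge2$, this policy makes at most $n^6(eTC/\ell)^\ell$ calls and has expected utility at least $(1-1/n)\,\mathrm{OPT}_\ell$.*

*Proof.* The policy makes at most $n(m+1)\le n^6H$ calls. Passing from $\mu$ to $\mu^+$ multiplies every plan's value by the same factor, so we work under $\mu^+$. Let $v$ and $\hat v$ denote true and empirical values, with maximizers $\pi^*$ and $\hat\pi$.

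A uniformly random set of $T$ points contains a target with probability at least $T/n$, so $v(\pi^*)\ge T/n$. Utilities lie in $[0,T]$, and $v(\pi^*)=\mathbb E\hat v(\pi^*)\le\mathbb E\hat v(\hat\pi)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$v(\pi^*)-\mathbb Ev(\hat\pi)\le\mathbb E\max_\pi\big(\hat v(\pi)-v(\pi)\big)\le T\sqrt{\frac{H\ln n}{2m}}\le\frac T{n^2}\le\frac{v(\pi^*)}n.\qquad\square$$

For the upper bound in Theorem 2.3, note that $d\ge24$ and take $\ell=\lfloor d/4\rfloor\ge d/5$. Then $H\le T^{2\ell}\le\sqrt Q$ and $n^6\le\sqrt Q$. Theorem 3.1 and (1) give the claim.

## 4 Related Work

Garnett et al. (2012) showed that limited lookahead can be arbitrarily worse than longer lookahead. The closest results to ours are those of Jiang et al. (2017) and Nguyen and Garnett (2023), discussed above. Neither gives a matching upper bound. Jiang et al. (2019) proved an $\Omega(n^{0.16})$ lower bound for the different objective of minimizing the cost of finding a given number of targets. Ghuge et al. (2026) gave approximation algorithms for related certification problems under structured correlations.

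Golovin and Krause (2011) used a treasure construction to prove near-linear inapproximability for general adaptive stochastic maximization, assuming $\mathrm{PH}\ne\Sigma_2^P$. Their model allows several unrewarded outcomes, so information can be gathered without earning reward. AS has only one such outcome, which is what makes Theorem 3.1 possible.

Subcube conditioning oracles in distribution learning return samples rather than exact probabilities (Chen et al., 2021). Anari et al. (2024) study exact conditional marginals, but bound the number of parallel rounds needed to sample.

Several of our tools are standard. Choosing a policy on a shared set of sampled scenarios follows Kearns et al. (1999) and Ng and Jordan (2000). Our mask combines $\varepsilon$-nets (Haussler and Welzl, 1987) with the idea of heavy-tailed rescaling from $\ell_1$ embeddings (Indyk, 2006; Woodruff and Zhang, 2013). Lemma B.1 is a quantitative form of the set cover reduction of Lund and Yannakakis (1994).

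## 5 Consequences for Common Utilities

Fix $C$ and $\delta\in(0,1)$, and let $n$ be a sufficiently large polynomial in $T$. The table shows the best ratio as $T\to\infty$ when one resource is limited to $\exp(T^\delta)$. The time column assumes rETH.

| Reward $f(m)$ | Limited inference calls | Limited time |
|---|---|---|
| $m$ | $\Theta(T^{1-\delta}\ln T)$ | $\Theta(T)$ |
| $\sqrt m$ | $\Theta\big(\sqrt{T^{1-\delta}\ln T}\big)$ | $\Theta(\sqrt T)$ |
| $\log_2(1+m)$ | $(C-1)/\delta+o(1)$ | $\Theta(\ln T)$ |
| $\min(m,k)$, $k$ fixed | $C-1+o(1)$ | $\Theta((C-1)k)$ |

The last two inference entries have exact leading constants because constant factors in the arguments of $f$ and $U$ vanish in the limit. For $\delta>1$, backward induction fits within either resource and the ratio is 1.

A gap already appears with polynomial resources. With one target class and reward $\min(m,k)$, Theorem 3.1 gives ratio $1+o(1)$ using polynomially many calls. Polynomial time requires ratio $\Omega(k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

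## 6 Conclusion

In the worst case, $Q$ inference calls are worth about $\ln Q/\ln T$ discoveries of lookahead. Diminishing returns make these first discoveries a large share of the attainable utility, enough for a constant ratio under logarithmic rewards with a fixed number of classes. Turning that information into a plan, however, takes nearly exponential time under rETH.

These results concern worst-case priors and a reward shared by all classes. We have not optimized the constants, which are very large in Theorem 2.4. Class-specific rewards and pools smaller than $T^{2+\varepsilon}$ are not covered.

## Appendix A: Hardness with Limited Inference

We prove the lower bound in Theorem 2.3. Constants depend only on $\varepsilon$, and $T$ is sufficiently large.

### A.1 Masking the Model

Let $\mathcal Z$ be a set of $W\ge2$ *cells*, and let $\mathcal A$ be a finite family of real functions on $\mathcal Z$. Products of vectors are coordinatewise.

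**Lemma A.1.** *For every $k\ge1$, there is a strictly positive probability vector $\sigma$ on $\mathcal Z$ such that every linear combination $\alpha$ of at most $k$ members of $\mathcal A$ satisfies*
$$\|\alpha\|_1/W\le\Lambda\|\sigma\alpha\|_2,\qquad\Lambda=O\big(k\ln(|\mathcal A|W)\ln^2W\big).$$

*Proof.* Consider all level sets $\{\alpha\ge t\}$ of such combinations. Halfspaces in $\mathbb R^k$ have VC dimension $k+1$, so by Sauer's lemma there are at most $\mathcal N=|\mathcal A|^k(W+1)^{k+1}$ level sets.

Put $\xi=\lfloor\ln\mathcal N\rfloor+1$ and $J=\lceil\log_2W\rceil$. For $0\le j\le J$, a sample of $2^j\xi$ uniform cells misses a given set of density at least $2^{-j}$ with probability at most $e^{-\xi}<1/\mathcal N$. Hence some set $H_j$ of at most $2^j\xi$ cells meets every level set of that density. Normalize the vector
$$W^{-1}\mathbf 1+\sum_{j=0}^J2^{-j}\mathbf 1_{H_j},$$
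whose total mass is at most $(J+2)\xi$, to obtain $\sigma$.

Suppose the $i$th largest entry of $\alpha$ is $t>0$. Choose $j$ with $i/(2W)<2^{-j}\le i/W$. Some cell of $H_j$ has $\alpha\ge t$, so
$$t\le2(J+2)\,\xi\,\|\sigma\alpha\|_2\cdot W/i .$$
Summing over $i$, and repeating for $-\alpha$, proves the claim with $\Lambda=4(J+2)\xi(1+\ln W)$. $\square$

**Lemma A.2.** *Take $\sigma$ from Lemma A.1 and constants $\tau,\eta,\Gamma,B>0$. Let $\nu$ be an unknown vector with entries in $[0,B/W]$, let $g$ be a standard Gaussian vector, and put*
$$w=\nu+\tau\sigma(\Gamma\mathbf 1+g).\tag{2}$$
*Consider a procedure that adaptively requests $k$ exact values $\langle\alpha,w\rangle$ with $\alpha\in\mathcal A$, and whose other inputs are independent of $g$. Its run can be simulated within total variation distance $\eta$ by reading at most $k\lceil(k\Lambda B/(\tau\eta))^2\rceil$ entries of $\nu$.*

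*Proof.* Apply Gram–Schmidt to the requests as they arrive, using the inner product $\langle\sigma\alpha,\sigma\alpha'\rangle$. Requests in the span of earlier ones are answered by linearity. The others produce functions $e_1,e_2,\dots$ such that the vectors $\sigma e_t$ are orthonormal. Since $\tau\Gamma\sigma$ is known, it suffices to simulate
$$o_t=\langle e_t,\nu\rangle/\tau+\langle\sigma e_t,g\rangle .$$
Given the past, the last term is standard normal, because $\sigma e_t$ is orthogonal to all directions in which $g$ has been observed.

By Lemma A.1, $\|e_t\|_1\le\Lambda W$. Draw a cell $z$ with probability $|e_t(z)|/\|e_t\|_1$. Then $\|e_t\|_1\operatorname{sign}(e_t(z))\,\nu(z)$ has mean $\langle e_t,\nu\rangle$ and magnitude at most $\Lambda B$. The average of $\lceil(k\Lambda B/(\tau\eta))^2\rceil$ such draws has expected absolute error at most $\tau\eta/k$.

Return this average divided by $\tau$, plus a fresh standard normal variable. Two unit-variance Gaussians are at total variation distance at most the difference of their means. Each step can therefore be coupled with failure probability at most $\eta/k$. $\square$

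### A.2 The Instances

Let $b\ge1$ be a constant chosen below, and set
$$L=\lceil bd\rceil,\quad q=\Big\lfloor\frac T{2L}\Big\rfloor,\quad\Delta=22L+\lceil3\log_2T\rceil,\quad M=q^{2\Delta},\quad N=\lceil3\sqrt q\ln M\rceil .$$
Since $d\le T^{1-\varepsilon}/\ln T$, for large $T$ we have $q\ge T^\varepsilon$, $T\le4Lq$, $\Delta\le T$, and $Nq=O(T^{3/2}\ln^2T)\le T^2$.

**Observation A.3.** *There are words $v_1,\dots,v_M\in[q]^N$ such that:*

1. *any two agree in at most $N/\sqrt q$ coordinates;*
2. *for $j\le\Delta$, at most $2M/q^j$ words take any prescribed values on any $j$ distinct coordinates.*

To see this, choose the words independently and uniformly, and apply Chernoff bounds. A given pair violates the first property with probability at most $(e/\sqrt q)^{N/\sqrt q}\le M^{-3}$. Each of the at most $(Nq+1)^\Delta$ patterns violates the second with probability at most $\exp(-q^\Delta/3)$. A union bound suffices. Fix such words.

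Choose a prime $p\in[T^{1+\varepsilon}/2,T^{1+\varepsilon}]$. Let $G$ be the set of polynomials over $\mathbb F_p$ of degree less than $r=\lceil3/\varepsilon\rceil$. The cells are the pairs $(\omega,z)\in[M]\times G$, so $W=M|G|$ and $\ln W\le T^2$. Each cell labels the pool as follows.

- There are $N$ *sensor groups* of $q$ points. Group $i$ has exactly one target, of class 2, at position $v_\omega(i)$.
- There are $h$ *treasure groups* of $p$ points. Group $i$ has exactly one target, at position $z(i)$. Its class depends only on $i$, and the classes are chosen so that these $h$ targets have utility $U(h)$.
- All other points are negative. The groups fit in the pool because $Nq+hp\le n$.

Draw a *key* $\kappa$ uniformly from $[N]^L$ and a uniformly random function $\Phi:[q]^L\to G$. Define the table
$$Z(\omega)=\Phi\big(v_\omega(\kappa_1),\dots,v_\omega(\kappa_L)\big).$$
Let $\nu$ be uniform on the $M$ cells $(\omega,Z(\omega))$. Its entries are at most $B/W$, where $B=|G|\le T^{2r}$.

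Let $\mathcal A$ contain the indicators of all partial labelings, including the empty one, and the additional functions allowed in Theorem 2.3. We view these as functions on cells. For a prior proportional to $w$, each call is determined by at most $C$ values $\langle\alpha,w\rangle$. Take $\sigma$ from Lemma A.1 with $k=CQ$. It does not depend on $\kappa$ or $\Phi$.

Set $\eta=T^{-3}$, $\Gamma=T^2$ and $\tau=\eta/(2\Gamma)$. Draw $g$ conditioned on $\|g\|_\infty<\Gamma$, an event of probability at least $1-2We^{-\Gamma^2/2}\ge1-\eta$. The prior $\mu$ is the law of the labeling of a cell drawn proportionally to $w$ in (2). The mask $w-\nu$ is positive and has mass at most $\eta$, so the law of this cell is within total variation distance $\eta$ of $\nu$.

Let $P$ be the number of look-ups in Lemma A.2. The bounds above give $P+1\le Q^{b_1}$ for a constant $b_1$ that does not depend on $b$. We choose $b=2(2b_1+1)/\varepsilon$, so that
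$$q^{L/2}\ge Q^{2b_1+1}\ge(P+1)^2T^3.\tag{3}$$

### A.3 Comparing the Policies

A policy that knows $\kappa$ and $\Phi$ scans the key groups in at most $Lq\le T/2$ queries and then collects the treasure. For every prior in the family,
$$\mathrm{OPT}\ge(1-\eta)U(h).\tag{4}$$

Now fix a policy making $Q$ calls, and run it on a random prior from the family. Extend its behavior arbitrarily to invalid answers, within the same limits on calls and queries.

**Replacing inference with look-ups.** Make three changes in order: draw the true cell from $\nu$, drop the conditioning on $g$, and apply Lemma A.2. Together they change the law of the run by at most $3\eta$. The result is an algorithm that reads at most $P$ entries of $Z$ and searches the labeling of $(\omega^*,Z(\omega^*))$, where $\omega^*$ is uniform.

**Removing the key.** In the *ideal experiment*, the table entries are independent and uniform in $G$. The true cell is $(\omega^*,z^*)$, with $z^*$ independent and uniform. The key is drawn independently and is not used. Call a run *bad* if:

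- (i) the algorithm looks up $\omega^*$; or
- (ii) two distinct indices, among $\omega^*$ and those looked up, have words that agree on all key coordinates.

Fix $\kappa$, $\omega^*$ and the algorithm's randomness. On a run that is not bad, the distinct entries read and the true treasure correspond to distinct arguments of $\Phi$. Such a run has the same probability in both experiments. Their total variation distance is therefore at most the probability of a bad run in the ideal experiment.

We work in the ideal experiment from here on. The key is independent of the run. By Observation A.3 and (3), event (ii) has probability at most $(P+1)^2q^{-L/2}\le T^{-3}$.

**Sensor discoveries.** Fix everything except $\omega^*$, and let $Y$ count sensor discoveries. The times of the first $j$ sensor discoveries determine which $j$ points were found. For $j\le\Delta$, those points are all targets with probability at most $2q^{-j}$. Thus, for $22L\le j\le\Delta$,
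$$\Pr(Y\ge j)\le2\binom Tjq^{-j}\le2(4eL/j)^j\le2^{1-j}.$$
In particular, $\Pr(Y\ge\Delta)\le2T^{-3}$. Summing the tail gives $\mathbb EY\le23L$.

The set of sensor discovery times determines the entire run. There are at most $(eT/\Delta)^\Delta\le q^\Delta$ runs with $Y<\Delta$, and together they look up at most $Pq^\Delta$ indices. Event (i) therefore has probability at most
$$Pq^\Delta/M+2T^{-3}\le3T^{-3}.$$

**Treasure discoveries.** Fix everything except $z^*$, and let $Y'$ count treasure discoveries. The values of $z^*$ at any $r$ distinct arguments are independent and uniform. The same counting gives $\Pr(Y'\ge j)\le(T/p)^j\le(2T^{-\varepsilon})^j$ for $j\le r$. Hence
$$\mathbb EY'\le2rT^{-\varepsilon}+T(2T^{-\varepsilon})^r=O(T^{-\varepsilon}).$$

**The ratio.** The utility is at most $f(Y)+Y'$ and never exceeds $T$. The original and ideal experiments are within total variation distance $7T^{-3}$. By Jensen's inequality, the policy's expected utility, averaged over the family of priors, is at most
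$$f(23L)+O(T^{-\varepsilon}).$$
Some prior in the family satisfies this bound. Since $f(23L)\ge1$ and $23L\le46bd$, comparison with (4) completes the proof. $\square$

## Appendix B: Hardness with Limited Time

We prove Theorem 2.4. Auxiliary notation is local to this appendix.

### B.1 Set Cover Instances

A *label cover* instance is a bipartite graph $(A,B,E)$ with an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies an edge $e=(x,y)$ if $\pi_e$ sends the label of $x$ to the label of $y$. We use the following published result.

**Theorem (Moshkovitz and Raz, 2010).** *For any $\theta=\theta(N)\in(0,1)$, a 3SAT formula of size $N$ reduces to a biregular label cover instance with graph size $N^{1+o(1)}\mathrm{poly}(1/\theta)$ and $|\Sigma|\le2^{\mathrm{poly}(1/\theta)}$. The reduction takes time polynomial in $N$ and the alphabet bound. If the formula is satisfiable, all edges can be satisfied. Otherwise, at most a $\theta$ fraction can be satisfied.*

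**Lemma B.1.** *Given a formula of size $N$ and a positive integer $\beta=O(\ln\ln\ln N)$, one can construct in polynomial time a set system on a universe $V$ and an integer $k\le N^{1+o(1)}$ such that:*

1. *each element belongs to at most $2^{\mathrm{poly}(\beta)}$ sets;*
2. *if the formula is satisfiable, $k$ sets cover $V$;*
3. *otherwise, any collection of at most $\beta k$ sets misses at least a $2^{-24\beta-2}$ fraction of $V$.*

*Proof.* Take $\theta=1/(600\beta^2)$. Clone all vertices of the smaller side equally often, with their edges, until the sides are within a factor 2 of each other. This preserves biregularity and, by averaging over the clones, the largest satisfiable fraction of edges. Put $k=|A|+|B|$ and $V=E\times\{0,1\}^\Sigma$. The universe has polynomial size because $|\Sigma|=o(\ln N)$.

For $x\in A$ and $\lambda\in\Sigma$, include the set of pairs $(e,t)$ with $x\in e$ and $t_{\pi_e(\lambda)}=0$. For $y\in B$ and $\lambda\in\Sigma$, include the set of pairs $(e,t)$ with $y\in e$ and $t_\lambda=1$. Each element lies in at most $2|\Sigma|$ sets, and a labeling that satisfies every edge gives a cover of size $k$.

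Suppose the formula is unsatisfiable. A collection of at most $\beta k$ sets assigns each vertex a list of labels, of average length at most $3\beta$ on each side. By biregularity and Markov's inequality, at least half of the edges have both lists of length at most $12\beta$.

Choosing a random label from each nonempty list shows that at most a $144\beta^2\theta<1/4$ fraction of all edges have two such short lists containing a satisfying pair. At least a quarter of the edges therefore have short lists and no satisfying pair. On each of them, being uncovered imposes consistent conditions on at most $24\beta$ bits of $t$. $\square$

### B.2 The Instances

Given a formula of large size $N$, put $T=\lceil N^{1+\varepsilon}\rceil$ and $r=\lceil10/\varepsilon\rceil$. For $j\ge1$, set
$$\beta_j=2^{j+3}r,\qquad\gamma_j=2^{-24\beta_j-2},\qquad g_j=\min\big\{2^{2^{\beta_j}},\lfloor4\ln T\rfloor\big\},\qquad s_j=4g_j/\gamma_j .$$
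Let $J$ be the first index with $g_J=\lfloor4\ln T\rfloor$. Then $\beta_J=O(\ln\ln\ln N)$.

For $j\le J$, apply Lemma B.1 with $\beta_j$ to obtain a set system on $V_j$ and an integer $k_j$. Define
$$q_j=\Big\lfloor\frac T{2^{j+1}rk_j}\Big\rfloor,\qquad p_j=s_j/q_j .$$
We have $s_j=T^{o(1)}$ and $q_j\ge T^{\varepsilon/(1+\varepsilon)-o(1)}$. For large $N$, it follows that
$$2p_j\le T^{-\varepsilon/2}\le1/4,\qquad2T/q_j\le\beta_jk_j.\tag{5}$$

The pool has levels $1,\dots,J+1$. Each level has a set of *addresses*, exactly one of which is *true*. Level 1 has a single address, and level $j+1$ has address set $\mathbb Z_{q_j}^r$.

Level $j\le J$ has $r$ *blocks*, each with $q_j$ *columns* indexed by $\mathbb Z_{q_j}$. Every column is independently *active* with probability $p_j$. An active column carries an independent uniform element of $V_j$.

There is one pool point for each combination of an address, a column, and a set in the $j$th system. It is a class-2 target if the address is true, the column is active, and the set contains the column's element. Otherwise it is negative. Coordinate $i$ of the true address $z_{j+1}$ is the sum modulo $q_j$ of the indices of the active columns in block $i$ of level $j$.

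Level $J+1$ has $h$ points at each address. Those at the true address are targets, spread evenly over the classes, and the rest are negative.

This is a hidden Markov prior of size $T^{O(1/\varepsilon)}$, constructible in polynomial time. Order the points by level, block and column. The hidden state stores the current true address, the partial sums for the next address, and the content of the current column.

### B.3 Comparing the Two Cases

**Satisfiable formulas.** At each level, query the $k_j$ covering sets in every column at the true address. This finds all active columns and hence the next address. The total cost is at most $\sum_jrk_jq_j\le T/2$, which leaves enough to collect the last level. Thus $\mathrm{OPT}\ge U(h)\ge U(T)/3$.

**Unsatisfiable formulas.** We show that every policy finds $O_\varepsilon(1)$ targets in expectation. Say that a policy *enters* a level when it queries a point at that level's true address. Let $E_j$ be the event that it enters some level above $j$ and the first such entry is into level $j+1$.

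**Observation B.2.** *For $j\le J$, we have $\Pr(E_j)\le(r+1)e^{-g_j}$.*

*Proof.* Modify the run by answering "negative" to every query above level $j$. The two runs agree up to and including the choice of the first entry above level $j$. Hence $E_j$ implies that $z_{j+1}$ is one of the at most $T$ addresses of level $j+1$ queried in the modified run.

Fix the policy's randomness and all lower levels, and drop the subscript $j$ from $p,q,s,\gamma,\beta,k$. Each answer in the modified run depends on at most one column of level $j$. The columns therefore remain independent given its transcript.

A column with a discovery is active. Consider a column without one, and suppose the sets queried there at the true address miss a fraction $\phi$ of the universe. Its conditional probability of being active is
$$\frac{p\phi}{1-p+p\phi}\in[p\phi,\,p].$$
By (5), at least $q/2$ columns in each block receive at most $\beta k$ queries. For these columns, $\phi\ge\gamma$.

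Let $F_i$ be the event that block $i$ has an active column without a discovery. The number of its columns with a discovery is at most its number of active columns, $X_i\sim\mathrm{Bin}(q,p)$. Using $p\le1/8$, we obtain
$$\Pr(\overline{F_i})\le\mathbb E\,e^{-\gamma p(q/2-X_i)}\le e^{-\gamma s/2+2\gamma ps}\le e^{-\gamma s/4}=e^{-g_j}.$$

Let $\zeta_i$ be coordinate $i$ of $z_{j+1}$, and condition on the transcript. A column without a discovery has odds at most $2p$ of being active. Summing over the indices $t$ of such columns, for any value $\zeta$,
$$\Pr(\zeta_i=\zeta,\,F_i)\le\sum_t\Pr(t\text{ active},\,\zeta_i=\zeta)\le2p\sum_t\Pr(t\text{ inactive},\,\zeta_i=\zeta-t)\le2p .$$
The blocks are conditionally independent. The probability that all $F_i$ hold and a queried address equals $z_{j+1}$ is therefore at most $T(2p)^r\le T^{-4}\le e^{-g_j}$. Adding the $r$ failure probabilities proves the claim. $\square$

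Entering level $j+1$ implies $E_i$ for some $i\ge j$. It thus has probability at most
$$(r+1)\sum_{i=j}^Je^{-g_i}\le3(r+1)e^{-g_j}.$$

Let $R_j$ be the total number of targets at level $j\le J$. The number of active columns is binomial with mean $rs_j\ge1$, so
$$(\mathbb ER_j^2)^{1/2}\le2^{\mathrm{poly}(\beta_j)}\cdot2rs_j .$$
Level 1 therefore contributes $O_\varepsilon(1)$ expected discoveries.

For $j<J$, we have $g_j=2^{2^{\beta_j}}$ and $g_{j+1}\le2^{4^{\beta_j}}$. By Cauchy–Schwarz, level $j+1$ contributes at most
$$O_\varepsilon(1)\cdot2^{\mathrm{poly}(\beta_j)+4^{\beta_j}}\exp\big(-2^{2^{\beta_j}}/2\big).$$
These terms have a finite sum over all $j\ge1$. The last level contributes at most $3(r+1)Te^{-g_J}=o(1)$. Every policy thus finds at most $K$ targets in expectation, for a constant $K=K(\varepsilon)\ge1$.

**The reduction.** Put $c_\varepsilon=1/(6K)$, and suppose a policy has ratio $c_\varepsilon U(T)$. For a satisfiable formula, its expected utility is at least $2K$, and hence so is its expected number of discoveries. For an unsatisfiable formula, that number is at most $K$.

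Simulating $O(T^2)$ independent searches distinguishes the two cases with bounded error. If the policy has the running time in Theorem 2.4, this decides 3SAT in randomized time $\exp(O(N^{1-\varepsilon^2}))$, contradicting rETH. If the policy runs in polynomial time, it gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
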